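\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf Should the Kelly Bettor Stagger the Bets?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\parindent = 0pt
\parskip = 2mm

\begin{abstract}
In the frequency-dependent Kelly problem of Hsieh, Barmish and Gubner, a wager rides for $n$ steps, and no new wager is placed until it is paid. We keep the first rule and drop the second, so that the bettor may hold a {\it ladder} of overlapping $n$-step wagers. How does the best growth rate $\ell_n^*$ of a ladder compare with the periodic optimum $g_n^*$ and the unrestricted optimum $g_1^*$? Returns are i.i.d.\ and bounded with positive mean, and there is no leverage, short selling or transaction cost. For the even-money coin we find $\ell_n^*$ in closed form. For general returns and $n\ge2$, we show that $g_n^*<\ell_n^*<g_1^*$ unless the bet is sufficiently attractive. The main result concerns returns bounded by a fixed multiple of their root mean square $\sigma$, with Kelly fraction bounded away from $0$ and $1$ and with $\tau=n\sigma^2$ small. The periodic bettor then loses a share of order $\tau$ of the Kelly growth rate. We prove that the optimal ladder loses a share of exact order $\tau^2\log^2\min\{n,1/\tau\}$, uniformly in $n\ge2$. The lower bound covers every causal strategy, and the upper bound is achieved by solving one convex program every $n$ steps.
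\end{abstract}

\section{INTRODUCTION}

Kelly's criterion~\cite{Kelly} tells a bettor facing independent and identically distributed (i.i.d.) returns $X(k)$ to keep a fixed fraction of the account at risk. Doing so requires an adjustment at every step. Hsieh, Barmish and Gubner~\cite{HBG} asked what happens when the wager must ride for $n$ steps. They computed the optimal growth rate $g_n^*$ for an even-money coin, and they showed that $g_n^*=g_1^*$ when the bet is {\it sufficiently attractive}, meaning that
\begin{equation}\label{SA}
\E\left[\frac1{1+X(0)}\right]\le1 .
\end{equation}
Portfolios, optimality conditions and transaction costs were taken up in~\cite{HGB}--\cite{HW}. For diffusion models, the cost of periodic rebalancing is known to be of first order in the waiting time; see~\cite{KL} and~\cite{ELM}.

The waiting period in~\cite{HBG} combines two restrictions. Money which has been wagered cannot be withdrawn for $n$ steps, and money which has not been wagered cannot be put to work during those steps. A parlay, or an investment with a lock-up, imposes only the first. This suggests the question of the present paper: How much of the loss $g_1^*-g_n^*$ remains if every wager must ride for exactly $n$ steps, but a new one may be placed at any step? We call such a strategy a {\it ladder} and write $\ell_n^*$ for its optimal growth rate.

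The idea of staggering is not new. The closest work known to us is that of Dimmock, Wang and Yang~\cite{DWY}, who show in an endowment model that staggering the expiration dates of lock-ups raises welfare. Ang, Papanikolaou and Westerfield~\cite{APW} study illiquid periods of random length. Luxenberg et al.~\cite{Lux} find in simulations that a receding-horizon policy for overlapping commitments comes close to the liquid benchmark. We know of no earlier result which determines the order of the loss under optimal staggering.

We first solve the even-money coin exactly. We then show that (\ref{SA}) separates two cases: if it holds, $g_n^*=\ell_n^*=g_1^*$, and if it fails, $g_n^*<\ell_n^*<g_1^*$ for all $n\ge2$. The main result measures the two gaps. Let $\sigma^2=\E[X(0)^2]$ and $\tau=n\sigma^2$. If the returns are bounded by a fixed multiple of $\sigma$, the Kelly fraction stays away from $0$ and $1$, and $\tau$ is small, then uniformly in $n\ge2$,
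$$
\frac{g_1^*-g_n^*}{g_1^*}\asymp\tau,\qquad
\frac{g_1^*-\ell_n^*}{g_1^*}\asymp\tau^2\log^2\min\{n,1/\tau\}.
$$
Here $\asymp$ means equality up to constant factors. Thus staggering squares the relative loss, apart from a squared logarithm which no strategy can remove.

{\bf The Ladder as a Tracking Problem}: Regard each wager as a purchase of shares. The number of shares held is the sum of the last $n$ purchases, and it should track the randomly moving Kelly position. The plant is therefore the filter $1+z^{-1}+\cdots+z^{-(n-1)}$ with a nonnegative input. Its $n-1$ zeros lie on the unit circle, so it has no stable inverse. Informally, the $j$-th zero on either side of $z=1$ contributes $\tau/j$ to the tracking error, and the logarithm is the resulting harmonic sum. The proofs do not rely on this picture.

\section{PROBLEM FORMULATION}

As in~\cite{HBG}, the $X(k)$, $k\ge0$, are i.i.d.\ with $\E[X(0)]>0$, and the extreme points of their support satisfy $-1\le X_{\min}<0<X_{\max}<\infty$. The {\it periodic} bettor obtains
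$$
g_n(K)\doteq\frac1n\E\log\Big(1-K+K\prod_{k=0}^{n-1}(1+X(k))\Big).
$$
The maximum over $K\in[0,1]$ is $g_n^*$, attained at $K_n^*$. We abbreviate $K^*\doteq K_1^*$.

Let $\mathcal F_k$ be generated by $X(0),\dots,X(k-1)$, and let $\E_k$ be the corresponding conditional expectation. A {\it ladder} is a sequence of $\mathcal F_k$-measurable wagers $I(k)\ge0$, with $I(k)=0$ for $k<0$. Wager $j$ rides on $X(j),\dots,X(j+n-1)$ and is paid in cash at time $j+n$. For $k-n<j\le k$, its share of the account value $V(k)$ is
$$
x_j(k)\doteq\frac{I(j)}{V(k)}\prod_{i=j}^{k-1}(1+X(i)).
$$
The fraction at risk is $K(k)\doteq\sum_{k-n<j\le k}x_j(k)$, and
$$
V(k+1)=(1+K(k)X(k))V(k),\qquad V(0)=1.
$$
We require $K(k)\le1$ and $V(k)>0$ almost surely, and define
$$
\ell_n^*\doteq\sup_{\text{ladders}}\ \liminf_{N\to\infty}\frac1N\E\log V(N).
$$
Periodic strategies are ladders, and
\begin{equation}\label{sum}
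\E\log V(N)=\sum_{k<N}\E\, g_1(K(k)).
\end{equation}
Hence $g_n^*\le\ell_n^*\le g_1^*$.

{\bf State Equation}: Define the tracking error $\eta(k)\doteq K(k)-K^*$ and put
$$
\zeta(k)\doteq\frac{(1-K(k))X(k)}{1+K(k)X(k)}.
$$
Step $k$ multiplies the share of each open wager by $1+\zeta(k)$. Let $e_k$ be the unit mass at the point $k/n$ of the circle $\mathbb T=\mathbb R/\mathbb Z$, and introduce the signed measures
\begin{align*}
x(k)&\doteq\sum_{k-n<j\le k}x_j(k)e_j,\\
\nu(k)&\doteq x(k)-\eta(k)e_k,\\
\mu(k)&\doteq x(k)-K(k)e_{k+1}.
\end{align*}
Both $\nu(k)$ and $\mu(k)$ have total variation at most $2$. The wager paid at time $k+1$ and the wager placed at that time occupy the same point of $\mathbb T$. So $x(k+1)-(1+\zeta(k))x(k)$ is a multiple of $e_{k+1}$, and comparing total masses shows that the multiple is $K(k+1)-(1+\zeta(k))K(k)$. It follows that
\begin{align}
\nu(k+1)&=\nu(k)+\eta(k)(e_k-e_{k+1})+\zeta(k)\mu(k),\label{state}\\
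\mu(k)&=\nu(k)-K^*e_{k+1}+\eta(k)(e_k-e_{k+1}).\label{mu}
\end{align}

When $0<K^*<1$, let $\zeta^*(k)$ denote $\zeta(k)$ with $K^*$ in place of $K(k)$. These variables are i.i.d.\ and bounded. Their mean is $(1-K^*)g_1'(K^*)=0$, and we write $v>0$ for their variance. We also have $0\le1+\zeta(k)\le1+X_{\max}$ and
\begin{equation}\label{lip}
|\zeta(k)-\zeta^*(k)|=\frac{|X(k)|\,(1+\zeta(k))}{1+K^*X(k)}\,|\eta(k)|.
\end{equation}

\section{THE EVEN-MONEY COIN}

We begin with the game solved in~\cite{HBG}, in which $X(k)=1$ with probability $p$ and $X(k)=-1$ otherwise. There, $K_n^*=(2^np^n-1)/(2^n-1)$.

{\bf Theorem 1}: {\it For the even-money coin with $1/2<p<1$,
$$
\ell_n^*=\frac{n}{1+p+\cdots+p^{n-1}}\;g_n^*.
$$
It is optimal to wager the fraction $K_n^*$ at time $0$ and again as soon as the previous wager is paid or lost.}

{\bf Proof}: A tail destroys every open wager. The game therefore splits into runs, each of which starts with the account in cash and ends with the first tail. Condition on the past at the start of a run and scale the account to $1$. The wager $I_j$ placed after $j$ heads is then deterministic, and the cash left after placing it is
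$$
c_j=1-\sum_{i\le j}I_i+2^n\sum_{i\le j-n}I_i\ge0.
$$
With probability $(1-p)p^j$ the run ends with account value $c_j$.

Put $W_+=(2p)^n$ and $W_-=1-K_n^*=(1-p^n)/(1-2^{-n})$. The proposed strategy has $c_j^*=W_-W_+^{\lfloor j/n\rfloor}$, so its expected logarithmic gain per run is
$$
\Lambda=\log W_-+\frac{p^n}{1-p^n}\log W_+=\frac{ng_n^*}{1-p^n}.
$$
To compare other strategies with it, we use the standard expected-ratio argument~\cite{CT}. The numbers $q_j=(1-p)p^j/c_j^*$ satisfy $q_{j+n}=2^{-n}q_j$ and $\sum_{j<n}q_j=1-2^{-n}$. Hence $\sum_jq_j=1$, and $\sum_jq_jc_j=1$ whenever only finitely many $I_i$ are nonzero. Deleting the wagers after the $m$-th leaves $c_0,\dots,c_m$ unchanged and the later $c_j$ nonnegative. So $\sum_jq_jc_j\le1$ for every ladder. By Jensen's inequality, the expected logarithmic gain of a run is at most $\Lambda$.

The expected number of runs starting at times $0,\dots,N$ is $1+N(1-p)$. Cancel all wagers after time $N$. The run then in progress ends with at least $(1-K(N))V(N)$, so
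$$
\E\log V(N)+\E\log(1-K(N))\le(1+N(1-p))\Lambda.
$$
By (\ref{sum}), a ladder with positive growth rate has $\E g_1(K(N))\ge0$ for infinitely many $N$. For these $N$ we have $(1-p)\E\log(1-K(N))\ge-\log2$. Thus $\ell_n^*\le(1-p)\Lambda$. The proposed strategy attains this rate, because the unfinished part of its last run changes $\E\log V(N)$ by a bounded amount. $\square$

{\bf Remarks}: For $p=0.6$ we obtain $g_2^*\approx0.0149$, $\ell_2^*\approx0.0186$ and $g_1^*\approx0.0201$. In this game the optimal ladder never holds two live wagers, and its whole advantage comes from restarting promptly after a loss.

\section{THE ROLE OF SUFFICIENT ATTRACTIVENESS}

For general returns, inequality (\ref{SA}) decides both whether staggering helps and whether any loss survives it.

{\bf Theorem 2}: {\it Let $n\ge2$. If (\ref{SA}) holds, then $g_n^*=\ell_n^*=g_1^*$. Otherwise $g_n^*<\ell_n^*<g_1^*$.}

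{\bf Proof}: Under (\ref{SA}), the Sufficiency Theorem of~\cite{HBG} gives $g_n^*=g_1^*$, which proves the first claim. Suppose that (\ref{SA}) fails. Then $g_n'(0)>0$ and $ng_n'(1-)=1-(\E[1/(1+X(0))])^n<0$, so $0<K_n^*<1$. Likewise $0<K^*<1$.

We first show that $\ell_n^*<g_1^*$. Here constants may depend on $n$ and on the distribution, but not on the ladder. Let $\omega=e^{2\pi \mathrm i/n}$, let $w(k)$ be the integral of $e^{2\pi\mathrm i\theta}$ against $\nu(k)$, and let $d(k)=w(k)-K^*\omega^{k+1}$. By (\ref{state})--(\ref{lip}),
$$
w(k+1)-w(k)=\zeta^*(k)d(k)+O(|\eta(k)|).
$$
Since $|w(k)|\le2$, this gives
\begin{align*}
v\,\E|d(k)|^2&\le\E|w(k+1)|^2-\E|w(k)|^2+C\E|\eta(k)|,\\
K^*|\omega-1|&\le C\big(|d(k)|+|d(k+1)|+|\eta(k)|\big).
\end{align*}
Square the second inequality, take expectations, average over $k$, and apply the first. The long-run average of $\E|\eta(k)|$, and hence of $\E\eta(k)^2$, is then at least a positive constant. As $g_1$ is strongly concave, (\ref{sum}) gives $\ell_n^*<g_1^*$.

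To show that $\ell_n^*>g_n^*$, write $K=K_n^*$, $R_k=1+X(k)$, $T=R_1\cdots R_{n-1}$, and
$$
W=1-K+KR_0T,\quad W'=1-K+KR_n\cdots R_{2n-1}.
$$
Optimality of $K$ means that $\E[1/W]=\E[R_0T/W]=1$. Wager $K$ at time $0$ and $KW$ at time $n$. On an event $A$ determined by $R_0$, also wager $\epsilon\le(1-K)^2$ at time $1$. These wagers are affordable, all are paid by time $2n$, and
$$
V(2n)=WW'+\epsilon1_A(TR_n-1).
$$
The derivative of $\E\log V(2n)$ at $\epsilon=0$ is $\E[1_Ah(R_0)]$, where
$$
h(x)=\E\left[\frac{mT-1}{1-K+KxT}\right],\qquad m=\E[R_0/W].
$$
The strategy can be repeated every $2n$ steps, so it suffices to show that $h(R_0)>0$ with positive probability.

Suppose not. Since $\E[R_0h(R_0)]=m-m=0$, there is an $x>1$ with $h(x)=0$. For $0\le x'<1$, the function $\varrho(t)=(1-K+Kxt)/(1-K+Kx't)$ is strictly increasing. As $T$ is not constant,
$$
h(x')=\E\left[\frac{(mT-1)(\varrho(T)-\varrho(1/m))}{1-K+KxT}\right]>0.
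$$
This contradicts the supposition, because $P(R_0<1)>0$. $\square$

\section{THE ORDER OF THE LOSS FOR SMALL RETURNS}

We now measure the gaps in Theorem~2. Put
$$
\sigma^2\doteq\E[X(0)^2],\quad\tau\doteq n\sigma^2,\quad L\doteq\log\min\{n,1/\tau\}.
$$

{\bf Theorem 3}: {\it For $\Gamma\ge1$ and $0<\kappa\le1/2$ there are positive constants $c,C,\tau_0$, depending only on $\Gamma$ and $\kappa$, with the following property. If $|X(0)|\le\Gamma\sigma$, $\kappa\le K^*\le1-\kappa$, $n\ge2$ and $\tau\le\tau_0$, then
\begin{align}
c\,\tau&\le\frac{g_1^*-g_n^*}{g_1^*}\le C\tau,\label{per}\\
c\,\tau^2L^2&\le\frac{g_1^*-\ell_n^*}{g_1^*}\le C\tau^2L^2.\label{lad}
\end{align}}

{\bf Example: Binomial Lattice}: Let $X(k)=\gamma$ with probability $p$ and $X(k)=-\gamma$ otherwise, and hold $K^*=(2p-1)/\gamma$ fixed in $(0,1)$. For fixed $n\ge2$ and $\gamma\to0$, the loss per step is of order $\gamma^4$ for the periodic bettor and $\gamma^6$ for the best ladder. If instead the lattice is refined with $\tau=n\gamma^2$ fixed and small, the ladder's relative loss is of order $\tau^2\log^2(1/\tau)$ for every $n\ge1/\tau$.

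{\bf Preliminaries}: The new assertion is (\ref{lad}); we prove (\ref{per}) for comparison. From here on the hypotheses of Theorem~3 are in force. Constants depend only on $\Gamma$ and $\kappa$, and $\tau_0$ is taken as small as needed. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|_{L^2}$ for the norm of a function on $[0,1]$.

We may assume $\Gamma\sigma\le1/2$, so that $-g_1''\asymp\sigma^2$ on $[0,1]$. Hence $g_1^*-g_1(K)\asymp\sigma^2(K-K^*)^2$, and taking $K=0$ gives $g_1^*\asymp\sigma^2$. Group the steps into {\it cycles} of length $n$ and put
$$
\mathcal E_t\doteq\frac1n\sum_{k=tn}^{tn+n-1}\E\eta(k)^2,\qquad
\overline{\mathcal E}\doteq\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathcal E_t.
$$
By (\ref{sum}), the relative loss of a ladder is of order $\overline{\mathcal E}$. Thus (\ref{lad}) says that $\inf\overline{\mathcal E}\asymp\tau^2L^2$.

We have $v\asymp\sigma^2$ and $|\zeta(k)|,|\zeta^*(k)|\le C\sigma$. From (\ref{lip}) and the identity $\E_k\zeta(k)=(1-K(k))g_1'(K(k))$,
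\begin{equation}\label{zeta}
\begin{aligned}
|\zeta(k)-\zeta^*(k)|&\le C\sigma|\eta(k)|,\\
|\E_k\zeta(k)|&\le C\sigma^2|\eta(k)|.
\end{aligned}
\end{equation}
We use the inequalities of Doob and Burkholder~\cite{Burk} in the following form. If $Y_k$ is $\mathcal F_{k+1}$-measurable and $q\in\{2,4\}$, then
\begin{equation}\label{BDG}
\begin{aligned}
\Big\|\max_i\Big|\sum_{k<i}Y_k\Big|\Big\|_q&\le\sum_k\|\E_kY_k\|_q\\
&\quad+C\Big(\sum_k\|Y_k\|_q^2\Big)^{1/2}.
\end{aligned}
\end{equation}
For $0\le i\le n$ define
$$
\Pi_t(i)\doteq\prod_{k=tn}^{tn+i-1}(1+\zeta(k)),\qquad Z_t(i)\doteq\sum_{k=tn}^{tn+i-1}\zeta^*(k),
$$
and $\rho_t(i)\doteq\Pi_t(i)-1-Z_t(i)$.

{\bf Lemma 1}: {\it For every ladder,
\begin{gather*}
\big\|\max_i|\Pi_t(i)-1|\big\|_4+\big\|\max_i|Z_t(i)|\big\|_4\le C\sqrt\tau,\\
\E\rho_t(i)^2\le C(\tau^2+\tau\mathcal E_t).
\end{gather*}}

{\bf Proof}: Since $\E_k(1+\zeta(k))^4\le1+C\sigma^2$, we have $\|\Pi_t(i)\|_4\le C$. With $k=tn+j$, the increments of $\Pi_t$, $Z_t$ and $\rho_t$ are $\Pi_t(j)\zeta(k)$, $\zeta^*(k)$ and
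$$
(\Pi_t(j)-1)\zeta(k)+\zeta(k)-\zeta^*(k).
$$
Apply (\ref{zeta}) and (\ref{BDG}) to these three sequences in turn. $\square$

{\bf Proof of (\ref{per})}: The periodic bettor with fraction $K$ has relative loss of order $\mathcal E_0$, and $\eta(i)=K\Pi_0(i)-K^*$ for $0\le i<n$. For $K=K^*$, Lemma~1 gives $\mathcal E_0\le C\tau$. For any $K$, it gives
$$
\E\eta(i)^2\ge\tfrac12\big[(K-K^*)^2+K^2iv\big]-C(\tau^2+\tau\mathcal E_0).
$$
The average of the bracket over $0\le i<n$ is at least $c\tau$, so $\mathcal E_0\ge c\tau$. $\square$

\section{A LOWER BOUND FOR EVERY LADDER}

We construct a bounded convex function of the state $\nu(k)$. In one cycle, the noise in (\ref{state}) raises its expectation by at least $c\tau L$, while the bettor can lower it by at most $C\sqrt{\mathcal E_t}$.

Let $P_y(\theta)=\sum_{m\in\mathbb Z}e^{-2\pi|m|y}e^{2\pi\mathrm im\theta}$ be the Poisson kernel. For $0<y\le1$ it satisfies $0<P_y\le C/y$ and $|P_y'|\le C/y^2$, and $P_y(\theta)\ge c/y$ when $|\theta|\le y$. For a signed measure $\nu$ on $\mathbb T$, the function $u_\nu(\theta,y)=(P_y*\nu)(\theta)$ is harmonic. Put
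$$
\Psi(u)=\sqrt{1+u^2},\qquad\epsilon=\max\{1/n,\tau^{1/12}\}.
$$
Then $\Psi''>0$ and $|\Psi'|,|\Psi''|,|\Psi'''|\le1$. Also $\epsilon\le1/2$ and $\log(1/\epsilon)\ge L/12$. With $\iint$ denoting integration over $\mathbb T\times[\epsilon,1]$, define
$$
f(\nu)\doteq\iint\Psi(u_\nu).
$$
Its derivative in a direction $\mu$ is $\int\phi_\nu\,d\mu$, where
$$
\phi_\nu\doteq\int_\epsilon^1P_y*\Psi'(u_\nu(\cdot,y))\,dy.
$$

{\bf Lemma 2}: {\it If $\nu$ has total variation at most $2$, then $0\le f(\nu)\le3$, $|\phi_\nu|\le1$, $|\phi_\nu'|_{L^2}\le2$, and
\begin{equation}\label{curv}
\frac1n\sum_{j=1}^n\iint\Psi''(u_\nu)\,(u_\nu-K^*u_{e_j})^2\ge cL.
\end{equation}}

{\bf Proof}: Write $u=u_\nu$. The first two bounds follow from $\int|u|\,d\theta\le2$ and $|\Psi'|\le1$.

The third is an estimate of Littlewood--Paley type; see~\cite{Stein} for the method. The function $m(y)=\int\Psi(u)\,d\theta$ takes values in $[1,3]$, and $m''(y)=\int\Psi''(u)|\nabla u|^2d\theta$ because $u$ is harmonic. Being bounded and convex, $m$ satisfies $\int_0^\infty ym''\,dy=m(0+)-m(\infty)\le2$. Hence $U=\Psi'(u)$ satisfies
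$$
\iint y|\nabla U|^2\le2.
$$
Let $h$ be a real trigonometric polynomial with $|h|_{L^2}=1$, and let $H=P_y*h$. The same argument applied to $\int H^2d\theta$ gives $\iint y|\nabla H|^2\le1/2$. Put
$$
a(y)=\int HU_\theta\,d\theta=-\int H_\theta U\,d\theta.
$$
Parseval's identity gives $|a(y)|\le1/(ey)$, and we have $a'(y)=\int(H_yU_\theta-H_\theta U_y)\,d\theta$. Therefore
\begin{align*}
\Big|\int h\phi_\nu'\Big|&=\Big|\int_\epsilon^1a\,dy\Big|=\Big|\big[ya\big]_\epsilon^1-\int_\epsilon^1ya'\,dy\Big|\\
&\le\frac2e+\iint y|\nabla H||\nabla U|\le2.
\end{align*}

For (\ref{curv}), first let $1/2\le y\le1$. Then $\Psi''(u)\ge c$. The squared modulus of the first Fourier coefficient of $\nu-K^*e_j$ has average at least $(K^*)^2$ over $j$, since the $n$-th roots of unity sum to zero. By Parseval's identity, this range of $y$ contributes at least $c$.

Next let $\epsilon\le y\le y_0$, where $y_0<1/2$ is a small constant. The set of $\theta$ with $|u|\le4$ has measure at least $1/2$. For each such $\theta$, at least $ny$ of the points $j/n$ lie within distance $y$ of $\theta$, because $y\ge1/n$. For these $j$ we have $|u-K^*u_{e_j}|\ge c/y$. This range, if nonempty, contributes at least $c\int_\epsilon^{y_0}dy/y$. Together the two ranges contribute at least $c\log(1/\epsilon)$. $\square$

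{\bf Proof of the Lower Bound in (\ref{lad})}: Fix a ladder and a cycle $t$. Write $\nu=\nu(tn)$ and $s=\sqrt{\mathcal E_t}$, and let sums run over $tn\le k<tn+n$. By (\ref{state}) and (\ref{mu}), $\nu(tn+n)=\nu+A+N+R$, where
\begin{align*}
A&=\sum\eta(k)(e_k-e_{k+1}),\\
N&=\sum\zeta^*(k)(\nu-K^*e_{k+1}),\\
R&=\sum(\zeta(k)-\zeta^*(k))\mu(k)\\
&\quad+\sum\zeta^*(k)\big[\nu(k)-\nu+\eta(k)(e_k-e_{k+1})\big].
\end{align*}
Note that $N+R=\sum\zeta(k)\mu(k)$.

Fix a point of $\mathbb T\times[\epsilon,1]$. The kernel bounds, (\ref{zeta}) and (\ref{BDG}) give
$$
\|u_A\|_2\le C\epsilon^{-2}s,\qquad\|u_N\|_4+\|u_{N+R}\|_4\le C\epsilon^{-1}\sqrt\tau.
$$
The same bounds hold for partial sums, so $\|u_{\nu(k)-\nu}\|_2\le C\epsilon^{-2}(s+\sqrt\tau)$. One more application of (\ref{zeta}) and (\ref{BDG}) gives $\|u_R\|_2\le C\epsilon^{-2}\sqrt\tau(s+\sqrt\tau)$. Hence
$$
\|u_{A+R}\|_2\le C\epsilon^{-2}(s+\tau).
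$$
By convexity at $u+a$ and Taylor's formula at $u$,
\begin{align*}
\Psi(u+a+b)\ge{}&\Psi(u)+\Psi'(u)(a+b)+\tfrac12\Psi''(u)a^2\\
&-|a|^3-|a||b|.
\end{align*}
Take $u=u_\nu$, $a=u_N$ and $b=u_{A+R}$, integrate, and take expectations. The terms on the right are estimated as follows.

The linear term is $\E\int\phi_\nu\,d(A+N+R)$. By the Cauchy--Schwarz inequality,
$$
\Big|\int\phi_\nu\,dA\Big|\le\Big(\frac1n\sum\eta(k)^2\Big)^{1/2}|\phi_\nu'|_{L^2},
$$
which has expectation at most $2s$. By (\ref{zeta}), the contribution of $N+R$ is at most $C\tau s$ in absolute value.

The $\zeta^*(k)$ are independent of $\nu$ and of each other, with mean zero and variance $v$. So (\ref{curv}) shows that the quadratic term is at least $c\tau L$.

The two remainders total at most $C\epsilon^{-3}\sqrt\tau(s+\tau)$, which is at most $C\tau^{1/4}(s+\tau)$. Since $L\ge\log2$, we conclude that for small $\tau_0$,
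$$
\E f(\nu(tn+n))-\E f(\nu(tn))\ge c\tau L-C\sqrt{\mathcal E_t}.
$$
The left side telescopes and $f$ is bounded. Averaging over $t$ and using Jensen's inequality gives $\overline{\mathcal E}\ge c\tau^2L^2$. $\square$

\section{A LADDER WHICH ATTAINS THE BOUND}

The bettor keeps a {\it profile} $b_t$, a probability density on $[0,1]$ which describes how purchases are to be spread over cycle $t$. Correcting the position for the observed returns perturbs this profile. Left alone, the perturbations would accumulate and make it negative. After each cycle, the bettor therefore moves the profile slightly toward the interior of a polytope of positive densities. We describe the polytope, then the update, and finally the wagers.

{\bf A Polytope of Profiles}: Let $M$ be the power of two with $n\le M<2n$. Let $J$ be the largest integer with $2^J\le\min\{M,1/\tau\}$, so that $J\ge1$ and $J\asymp L$. Let $\mathcal V_j$ be the space of functions on $[0,1]$ which are affine on each dyadic interval of length $2^{-j}$, and let $\mathsf P_j$ be the orthogonal projection onto it.

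We use Alpert's piecewise linear multiwavelets~\cite{Alpert}. The space $\mathcal V_J$ has an orthogonal basis consisting of the constant $1$ and functions $\psi_\alpha$. One of these is $\sqrt3(2\theta-1)$. The others come in pairs, one pair for each dyadic interval of length $2^{-j}$, $0\le j<J$. The pair spans the functions in $\mathcal V_{j+1}$ which are supported on that interval and orthogonal to $\mathcal V_j$.

Let $D_\alpha$ be the interval of $\psi_\alpha$ and $w_\alpha$ its length. Normalize so that $\int\psi_\alpha^2=w_\alpha$. Then $|\psi_\alpha|\le3$, since an affine function on an interval is bounded by twice its root mean square. At most three indices share an interval, so the Cauchy--Schwarz inequality and two geometric series give
\begin{equation}\label{schur}
\begin{aligned}
&\sum_{D_{\alpha'}\subseteq D_\alpha}\frac{w_{\alpha'}^2}{w_\alpha}|a_\alpha||a'_{\alpha'}|\\
&\qquad\le6\Big(\sum w_\alpha a_\alpha^2\Big)^{1/2}\Big(\sum w_\alpha(a'_\alpha)^2\Big)^{1/2}
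\end{aligned}
\end{equation}
for any real numbers $a_\alpha,a'_\alpha$.

For $h\in\mathcal V_J$, let $\beta_D(h)$ be its mean over $D$, and put $\beta_\alpha=\beta_{D_\alpha}$ and $d_\alpha(h)=w_\alpha^{-1}\int h\psi_\alpha$. For a dyadic interval $D$, set
$$
\delta_D\doteq\begin{cases}1/(112J)&\text{if $D$ has right endpoint $1$},\\ 1/(112\sqrt J)&\text{otherwise},\end{cases}
$$
and $\delta_\alpha=\delta_{D_\alpha}$. Define the linear functionals $s_\alpha^\pm\doteq\delta_\alpha\beta_\alpha\pm d_\alpha$ and the polytope
$$
\mathcal B\doteq\Big\{b\in\mathcal V_J:\ \int b=1,\ s_\alpha^\pm(b)>0\text{ for all }\alpha,\pm\Big\}.
$$
It contains the constant $1$.

{\bf Lemma 3}: {\it Every $b\in\mathcal B$ is positive and satisfies
\begin{gather*}
\int(b^2+b^{-2})\le C,\qquad\int_\theta^1b\ge c(1-\theta),\\
\sum_\alpha w_\alpha(\delta_\alpha\beta_\alpha(b))^{-2}\le CJ^2.
\end{gather*}}

{\bf Proof}: For a dyadic interval $D$ of length $2^{-j}$, let $o_D=\sup_D|\mathsf P_jb-\beta_D|$. We show by induction that $o_D\le16\delta_D\beta_D$. This holds for $D=[0,1]$. If $j<J$, then $|\mathsf P_{j+1}b-\mathsf P_jb|\le6\delta_D\beta_D$ on $D$. For either half $D'$ of $D$, both $o_{D'}$ and $|\beta_{D'}-\beta_D|$ are therefore at most
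$$
o_D/2+6\delta_D\beta_D\le14\delta_D\beta_D.
$$
In particular $\beta_{D'}\ge\frac78\beta_D$. Since $\delta_{D'}\ge\delta_D$, the induction step follows.

The two halves have means $\beta_D(1\pm r)$ with $|r|\le14\delta_D$. The terms linear in $r$ cancel, so the sums $\sum_D|D|\beta_D^{\pm2}$ grow by a factor at most $1+C/J$ from one level to the next. They are thus bounded at every level. On the intervals of level $J$ we have $|b-\beta_D|\le\beta_D/7$. On the intervals ending at $1$ we have $\beta_D\ge(1-1/(8J))^J\ge7/8$. These facts give positivity and the first two bounds. In the last sum, the intervals ending at $1$ contribute at most $CJ^2$ in total, and the others at most $CJ$ per level. $\square$

On the mean-zero functions in $\mathcal V_J$ we use the Hilbert norm
$$
|h|_-\doteq\Big(\int_0^1\Big(\int_0^\theta h\Big)^2d\theta\Big)^{1/2},
$$
and we write $|\cdot|_+$ for its dual norm. For $b\in\mathcal B$, put
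$$
F(b)\doteq-\sum_{\alpha,\pm}w_\alpha^2\log s_\alpha^\pm(b),\quad
G(b)\doteq\sum_{\alpha,\pm}\frac{w_\alpha}{s_\alpha^\pm(b)^2}.
$$
The barrier $F$ is convex and bounded below, and it tends to infinity at the boundary of $\mathcal B$.

{\bf Lemma 4}: {\it For $b\in\mathcal B$, $G(b)\le C(J^2+|F'(b)|_+^2)$.}

{\bf Proof}: Evaluate the $s_\alpha^\pm$ at $b$ and put
$$
a_\alpha=\frac1{s_\alpha^-}-\frac1{s_\alpha^+},\quad a'_\alpha=\frac1{s_\alpha^-}+\frac1{s_\alpha^+},\quad\Sigma=\sum w_\alpha a_\alpha^2.
$$
We test $F'(b)$ in the direction $h=\sum a_\alpha\psi_\alpha/w_\alpha$.

The function $T_\alpha(\theta)=w_\alpha^{-1}\int_0^\theta\psi_\alpha$ is supported on $D_\alpha$, is bounded by $1$, and has Lipschitz constant $3/w_\alpha$. If $w_\alpha<1$ it has mean zero, because $\psi_\alpha$ is orthogonal to affine functions. Hence $|\int T_\alpha T_{\alpha'}|\le3w_{\alpha'}^2/w_\alpha$ when $D_{\alpha'}\subseteq D_\alpha$, and (\ref{schur}) gives $|h|_-^2\le C\Sigma$.

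Next, $|\beta_{\alpha'}(h)|\le3\sum|a_\alpha|/w_\alpha$, the sum being over $D_\alpha\supseteq D_{\alpha'}$. Using (\ref{schur}) again,
\begin{align*}
F'(b)h&=\sum w_\alpha^2\big[a_\alpha d_\alpha(h)-\delta_\alpha a'_\alpha\beta_\alpha(h)\big]\\
&\ge\Sigma-\tfrac{18}{112}\sqrt{2\Sigma G}\ \ge\ \Sigma-\tfrac14\sqrt{\Sigma G}.
\end{align*}
It follows that $\Sigma\le C|F'(b)|_+^2+G/8$.

Finally, the larger of $s_\alpha^+$ and $s_\alpha^-$ is at least $\delta_\alpha\beta_\alpha(b)$, and their reciprocals differ by $|a_\alpha|$. By Lemma~3, $G\le2\Sigma+CJ^2$. The last two inequalities prove the lemma. $\square$

{\bf Updating the Profile}: Choose multiples of $1/M$, $0=\theta_0<\cdots<\theta_n=1$, with gaps $1/M$ or $2/M$. Let $\xi_t$ be the function which is constant on each $(\theta_{i-1},\theta_i)$ and satisfies $\int_0^{\theta_i}\xi_t=Z_t(i)$. Every gap is at least $1/(2n)$, so (\ref{BDG}) gives, for deterministic $\varphi$,
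\begin{equation}\label{white}
\Big\|\int\xi_t\varphi\Big\|_4\le C\sqrt\tau\,|\varphi|_{L^2}.
\end{equation}
Start from $b_0=1$. Given $b_t$, form the mean-zero function
$$
z_t\doteq Z_t(n)b_t-\mathsf P_J\xi_t
$$
and take the proximal step~\cite{PB}
$$
b_{t+1}\doteq\arg\min_{b\in\mathcal B}\Big\{\tfrac12|b-b_t-z_t|_-^2+\lambda\tau F(b)\Big\}.
$$
The constant $\lambda$ is chosen below. The minimizer exists and is unique, and $b_t$ is $\mathcal F_{tn}$-measurable. Put
$$
r_t\doteq b_{t+1}-b_t-z_t,\qquad\chi_t\doteq\tau^2+\E|r_t|_-^2.
$$

{\bf Lemma 5}: {\it For a suitable constant $\lambda$,
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\chi_t\le C\tau^2J^2.
$$}

{\bf Proof}: Condition on $\mathcal F_{tn}$ and write $b,z,r$ for $b_{t+1},z_t,r_t$. The optimality condition says that $\lambda\tau F'(b)h=-\langle r,h\rangle_-$ for all mean-zero $h\in\mathcal V_J$. Thus $|r|_-=\lambda\tau|F'(b)|_+$. Since $r$ is bounded, Lemma~4 shows that all the expectations below are finite. By convexity,
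\begin{equation}\label{descent}
F(b)-F(b_t)\le F'(b)(r+z)=-\frac{|r|_-^2}{\lambda\tau}+F'(b)z.
\end{equation}

Let $(\tilde b,\tilde z,\tilde r)$ be a conditionally independent copy of $(b,z,r)$. As $\E z=0$, we have $\E F'(b)z=\frac12\E Y$, where
$$
Y=(F'(b)-F'(\tilde b))(z-\tilde z)=\sum w_\alpha^2\frac{s(b-\tilde b)\,s(z-\tilde z)}{s(b)s(\tilde b)}
$$
and the sum runs over all $s=s_\alpha^\pm$. Substituting $z-\tilde z=(b-\tilde b)-(r-\tilde r)$ and using the optimality condition, we also find
$$
Y=\sum w_\alpha^2\frac{s(b-\tilde b)^2}{s(b)s(\tilde b)}+\frac{|r-\tilde r|_-^2}{\lambda\tau}.
$$
The Cauchy--Schwarz inequality, applied to the first expression and combined with the second, yields
$$
Y\le\sum w_\alpha^2\frac{s(z-\tilde z)^2}{s(b)s(\tilde b)}.
$$
Each $s_\alpha^\pm$ is integration against a function in $\mathcal V_J$ whose squared norm is at most $2/w_\alpha$. So (\ref{white}) and Lemma~3 give $\|s(z)\|_4^2\le C\tau/w_\alpha$. By the Cauchy--Schwarz inequality and the independence of $b$ and $\tilde b$, the last fraction has expectation at most $C(\tau/w_\alpha)\E[s(b)^{-2}]$. Lemma~4 now gives
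$$
\E F'(b)z\le C\tau\E G(b)\le C_1\tau\Big(J^2+\frac{\E|r|_-^2}{\lambda^2\tau^2}\Big),
$$
where $C_1$ does not depend on $\lambda$. Take $\lambda=2C_1$, substitute in (\ref{descent}), and remove the conditioning:
$$
\frac{\E|r_t|_-^2}{2\lambda\tau}\le C_1\tau J^2+\E F(b_t)-\E F(b_{t+1}).
$$
Since $F$ is bounded below, averaging over $t$ completes the proof. $\square$

{\bf Placing the Wagers}: Let $S(k)=\prod_{j<k}(1+X(j))$ be the price of one share. For $0\le i\le n$, define
\begin{align*}
B_t(i)&\doteq\int_0^{\theta_i}b_t,\\
A_t(i)&\doteq\max_{0\le j\le i}\big[B_t(j)-Z_t(j)\big],\\
Q_t(i)&\doteq A_t(i)-B_t(i)+Z_t(i)\ge0,\\
\Delta_t(i)&\doteq B_{t+1}(i)-(1+Z_t(n))B_t(i)+Z_t(i).
\end{align*}
Set $I(0)=0$. At time $k=tn+i$ with $1\le i\le n$, the bettor plans the nonnegative wager
\begin{equation}\label{plan}
K^*V(tn)\,\frac{S(k)}{S(tn)}\,\big[A_t(i)-A_t(i-1)\big].
\end{equation}
If this exceeds the available cash, it is cut to the available cash. The rule is causal and defines a ladder.

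{\bf Lemma 6}: {\it For every $t$,
\begin{gather*}
\frac1n\sum_{i=0}^n\E\Delta_t(i)^2\le C\chi_t,\\
\E Q_t(n)^2+\frac1n\sum_{i=0}^n\E Q_t(i)^2\le C\tau^2.
\end{gather*}
Moreover, for each fixed $\epsilon_0>0$,
$$
P\big(\max_i|B_{t+1}(i)-B_t(i)|>\epsilon_0\big)\le C(\epsilon_0)\chi_t.
$$}

{\bf Proof}: We have
$$
\Delta_t(i)=\int_0^{\theta_i}r_t+\int_0^{\theta_i}(\xi_t-\mathsf P_J\xi_t).
$$
The primitive of $r_t$ is quadratic on each dyadic interval of length $1/M$. Its mean square over the points $\theta_i$ is therefore at most $C|r_t|_-^2$. The second integral vanishes if $2^J=M$. Otherwise $2^{-J}\le2\tau$, and we apply (\ref{white}) with $\varphi=1_{[0,\theta_i]}-\mathsf P_J1_{[0,\theta_i]}$, for which $|\varphi|_{L^2}^2\le2^{-J}$. This proves the first bound.

For the second, note that $Q_t(0)=0$. Condition on $\mathcal F_{tn}$ and, for $i\ge1$, put
$$
m_i=\min_{0\le j<i}\frac{n(B_t(i)-B_t(j))}{i-j}.
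$$
Then $Q_t(i)\le\max_{j\le i}[Z_t(i)-Z_t(j)-(i-j)m_i/n]$. Read backward from $i$, the sums $Z_t(i)-Z_t(j)$ form a random walk with mean-zero steps bounded by $C\sigma$. Hoeffding's exponential bound~\cite{Hoef} and the maximal inequality for nonnegative supermartingales give
$$
P(Q_t(i)>x\mid\mathcal F_{tn})\le e^{-cm_ix/\tau}.
$$
Hence $\E_{tn}Q_t(i)^2\le C\tau^2/m_i^2$. Lemma~3 gives $m_n\ge c$. By the Cauchy--Schwarz inequality,
$$
\frac1{m_i}\le2\max_{j<i}\frac1{\theta_i-\theta_j}\int_{\theta_j}^{\theta_i}\frac1{b_t}.
$$
Throughout $(\theta_{i-1},\theta_i)$, the maximum on the right is at most the uncentered Hardy--Littlewood maximal function of $1/b_t$. The maximal operator is bounded on $L^2$; see~\cite{Stein}. So $n^{-1}\sum m_i^{-2}\le C\int b_t^{-2}\le C$, which proves the second bound.

Finally, let $h=b_{t+1}-b_t=r_t+z_t$. By Lemma~3,
$$
\sup_\theta\Big|\int_0^\theta h\Big|^2\le2|h|_-|h|_{L^2}\le C(|r_t|_-+|z_t|_-).
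$$
By (\ref{white}), $\E|z_t|_-^4\le C\tau^2$. Markov's inequality gives the last claim. $\square$

{\bf Proof of the Upper Bound in (\ref{lad})}: Step $k$ multiplies $S(k)/V(k)$ by $1+\zeta(k)$. For $t\ge1$ and $0\le i\le n$, the last $n$ planned wagers (\ref{plan}), valued at time $tn+i$, therefore make up the fraction
\begin{align*}
\widehat K_t(i)=K^*\Pi_t(i)\Big[&A_t(i)\\
&+\Pi_{t-1}(n)\big(A_{t-1}(n)-A_{t-1}(i)\big)\Big]
\end{align*}
of the actual account. Actual wagers never exceed planned ones. So the wager at time $tn+i$ is not cut if $\widehat K_t(i)\le1$.

Call cycle $t$ {\it calm} if $|\Pi_t(i)-1|$, $|Z_t(i)|$ and $|B_{t+1}(i)-B_t(i)|$ are at most $\epsilon_0$ for all $i$. In a calm cycle, $|A_t(i)-B_t(i)|\le\epsilon_0$. If cycles $t-1$ and $t$ are calm, then $\widehat K_t(i)=K^*+O(\epsilon_0)$. Fix $\epsilon_0$, depending only on $\kappa$, so that this is at most $1$.

Let $t\ge2$. By Lemmas~1 and~6, cycles $t-2$, $t-1$ and $t$ are all calm outside an event of probability at most $C(\chi_{t-2}+\chi_{t-1}+\chi_t)$. On that exceptional event we use $|\eta|\le1$. Outside it, no wager at times $(t-1)n+1,\dots,tn+n$ is cut, so $K(tn+i)=\widehat K_t(i)$.

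Substitute $A=B-Z+Q$ and $\Pi=1+Z+\rho$, and use $B_{t-1}(n)=1$. On the calm event, the bracket in $\widehat K_t(i)$ becomes
$$
1-Z_t(i)+\Delta_{t-1}(i)+O(\Theta),
$$
where
\begin{align*}
\Theta={}&Q_t(i)+Q_{t-1}(i)+Q_{t-1}(n)\\
&+|\rho_{t-1}(n)|+\max_jZ_{t-1}(j)^2.
\end{align*}
Multiplication by $\Pi_t(i)$ cancels the term $Z_t(i)$. Hence
$$
|\eta(tn+i)|\le C\big(|\Delta_{t-1}(i)|+\Theta+|\rho_t(i)|+Z_t(i)^2\big).
$$
Square, take expectations, and average over $0\le i<n$. Lemmas~1 and~6 give
$$
\mathcal E_t\le C(\chi_{t-2}+\chi_{t-1}+\chi_t)+C\tau(\mathcal E_{t-1}+\mathcal E_t).
$$
Now average over $t$ and absorb the last term, which is possible for small $\tau_0$. Lemma~5 yields $\overline{\mathcal E}\le C\tau^2J^2\le C\tau^2L^2$. This completes the proof of Theorem~3. $\square$

\section{CONCLUSION AND FUTURE WORK}

We separated the time for which a wager must ride from the time between wagers. For the even-money coin, the best ladder has a closed form. For general bounded returns and $n\ge2$, staggering recovers part, but never all, of the periodic bettor's loss, unless the bet is sufficiently attractive and there is no loss to recover. In the small-return regime of Theorem~3, it reduces the relative loss from order $\tau$ to exact order $\tau^2\log^2\min\{n,1/\tau\}$. In that regime, the first-order cost of slow betting comes entirely from the rule against overlapping wagers.

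The constants in Theorem~3 have not been optimized, and it is open whether the normalized loss converges as $\tau\to0$ and $n\to\infty$. It would also be useful to know whether $\ell_n^*$ is always non-increasing in $n$, and how the order of the loss changes with a fee on each wager or with several risky assets.

\end{document}
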